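# Topological trivialization lags behind message passing: a loss-independent obstruction in real phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study empirical risk minimization on the sphere for noiseless real phase retrieval, with $n$ Gaussian samples in dimension $d$ and $n/d\to\alpha$. Approximate message passing recovers the signal as soon as $\alpha>\alpha_{\rm AMP}\simeq1.128$. We ask whether a well-chosen loss can make the landscape trivial down to this threshold. The answer is negative for all smooth, non-negative, dimension-independent single-index losses with second derivative bounded below and mild growth. For every such loss and every $1<\alpha\le1.18$, one of two failures occurs with high probability. Either some point orthogonal to the signal has gradient $o(1)$ and Hessian bounded below by $-o(1)$, or the global minimizers stay at a fixed distance from the signal. The first failure always occurs if the loss vanishes at a perfect fit. The result is quenched. Its proof describes the labels at the lowest minima of the equator by a Parisi diffusion, and shows that a BBP instability of these minima forces their risk below that of the signal.

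## 1 Introduction

A common explanation for the success of local optimization in non-convex estimation is that the landscape becomes trivial once there are enough samples. Every point far from the signal then has either a sizeable gradient or a direction of negative curvature. The number of samples needed for this depends on the loss.

Maillard, Bonnaire and Biroli [1] made this dependence quantitative for phase retrieval. Their BBP–Kac–Rice method predicts when minima uncorrelated with the signal become unstable towards it. For the best loss they examine, the lowest such minima are predicted to remain stable up to $\alpha\simeq4.39$, and the thresholds move with the normalization of the loss. By comparison, approximate message passing (AMP) recovers the signal for $\alpha>\alpha_{\rm AMP}\simeq1.128$, a value obtained numerically from its state evolution [2, 3].

Is this gap the price of a poor loss, or is it intrinsic to empirical risk minimization? Stability alone cannot decide the question, because the indefinite quadratic losses behind spectral methods destabilize uninformative points for every $\alpha>1/2$ [4]. We show that the gap is intrinsic. Slightly above $\alpha_{\rm AMP}$, a loss cannot both destabilize these points and have its minimum at the signal.

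### 1.1 The setting: regular losses and approximate minima

Let $\theta^\star\in\mathcal S^{d-1}$, let $x_1,\dots,x_n$ be i.i.d. $\mathcal N(0,I_d)$, and set $y_i^\star=x_i\cdot\theta^\star$ and $w_i=|y_i^\star|$. We consider
$$
\hat R(\theta)=\frac1n\sum_{i=1}^n\ell(x_i\cdot\theta,w_i),\qquad\theta\in\mathcal S^{d-1},\qquad n/d\to\alpha>1 .
$$
Primes denote derivatives in the first variable of $\ell$.

**Regular losses –** A measurable function $\ell:\mathbb R\times\mathbb R_+\to[0,\infty)$, independent of $d$, is *regular* if there are $C<\infty$ and $p>1$ such that:

- (R1) $\ell$ is smooth in $y$, and $\ell$ and each of its $y$-derivatives are bounded by a polynomial in $(|y|,w)$;
- (R2) $\ell''\ge-C$;
- (R3) $|y\ell'|+|\ell'|^p+|\ell''|^p\le CV$, where $V(y,w):=1+\ell(y,w)+|y|+w^C$.

No symmetry, monotonicity or shape is assumed. The class contains, with $p=4/3$, the losses of [1]:
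$$\ell_a(y,w)=\frac{(y^2-w^2)^2}{a+w^2},\qquad a>0.$$

**Trivialization –** A point $\theta$ is an *$\varepsilon$-minimum* if
$$\|\operatorname{grad}\hat R(\theta)\|\le\varepsilon\quad\text{and}\quad\operatorname{Hess}\hat R(\theta)\succeq-\varepsilon .$$
We say that $\ell$ *trivializes the landscape at $\alpha$* if for every $\delta>0$ there is $\varepsilon>0$ such that, with high probability, all $\varepsilon$-minima lie within distance $\delta$ of $\pm\theta^\star$. This is the strict saddle property [5, 6] with constants independent of the dimension.

### 1.2 Summary of contributions

**An obstruction valid for every regular loss –** Write $\mathcal E=\{\theta\in\mathcal S^{d-1}:\theta\cdot\theta^\star=0\}$ for the equator.

**Theorem 1.** *There is an absolute constant $\delta>0$ with the following property. Let $1<\alpha\le1.18$, let $\ell$ be a regular loss, and let $\varepsilon>0$. With probability tending to one, at least one of the following holds.*

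*(i) There is an $\varepsilon$-minimum $\theta\in\mathcal E$ with $\hat R(\theta)\le\min_{\mathcal E}\hat R+\varepsilon$.*

*(ii) Every $\theta\in\mathcal S^{d-1}$ within distance $\delta$ of $\pm\theta^\star$ satisfies $\hat R(\theta)>\min_{\mathcal E}\hat R$.*

In (i) the gradient and Hessian are those of the whole sphere, so they include the direction of the signal. In (ii) the global minimizers are themselves spurious. Moreover, (ii) is impossible if $\hat R(\theta^\star)=0$. This gives the following consequence.

**Corollary 2.** *No regular loss trivializes the landscape at any $\alpha\in(1,1.18]$. If in addition $\ell(\pm w,w)=0$ for all $w$, as is the case for every $\ell_a$, then (i) holds with high probability in this range.*

Thus for $\alpha_{\rm AMP}<\alpha\le1.18$, message passing solves the problem although no regular loss trivializes its landscape.

**A quenched BBP criterion –** The method of [1] inserts an annealed label law into a random matrix computation. For every $\alpha>1$, we replace this law by a quenched one for the lowest minima of the equator (Proposition 3), and deduce a sufficient condition for their stability (Proposition 6). The law involves an unknown overlap distribution. We never compute that distribution: our inequalities hold for any pattern of replica symmetry breaking.

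### 1.3 Related works

The absence of spurious minima in phase retrieval was proved in [6] with polylogarithmic oversampling, and in [7] for normalized losses at a large constant $\alpha$. Kac–Rice formulas for empirical risks were developed in [8, 9, 10, 1]. These are first-moment bounds, so they can exclude minima but do not show that any exist. The instability of minima towards the signal was studied by statistical physics methods in [11, 12, 1]. Replica symmetry breaking and algorithmic thresholds for a given loss are studied in [13].

The idea that glassy states survive where AMP succeeds, and handicap gradient methods there, comes from [14, 15], which treat spiked matrix and tensor models. A rigorous gap that is uniform over a class of estimators is known for convex penalties in linear regression [16]. We are not aware of an earlier result of this kind for non-convex losses.

The proof uses the Ghirlanda–Guerra identities, Panchenko's ultrametricity theorem and Ruelle cascades [17, 18, 19]. It also uses the stochastic control view of the Parisi equation [20, 21] and the description of local fields by the associated diffusion [22]. Lemma 4 is a rigorous form of a saddle-point relation familiar from the spherical perceptron [23].

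### 1.4 Organization of the paper

Section 2 describes the lowest minima of the equator for any $\alpha>1$. Section 3 compares their risk with that of the signal and proves Theorem 1. Section 4 discusses limitations. Appendix A contains the cavity argument, and Appendix B the analysis of the Hessian.

### 1.5 Notations

The matrix $X$ has rows $x_i$, and $y_i=x_i\cdot\theta$. The variable $W$ is distributed as $|\mathcal N(0,1)|$, $B$ is an independent Brownian motion, and $\mathcal F_t=\sigma(W,B_s:s\le t)$. We write $\varphi_v$ for the density of $\mathcal N(0,v)$, and "w.h.p." for "with probability tending to one". Since $\alpha>1$, we have $\|X\|^2\le4n$ w.h.p.

## 2 The lowest minima of the equator

### 2.1 The quenched law of the labels

On $\mathcal E$, the risk depends only on $w$ and on the projections of the $x_i$ orthogonally to $\theta^\star$. It is therefore independent of the signs of the $y_i^\star$. For $\beta\in\mathbb N$ we consider the Gibbs measure on $\mathcal E$
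$$
\mu_\beta({\rm d}\theta)\propto\exp\{-\beta n\hat R(\theta)+h_d(\theta)\}\,{\rm d}\theta ,
$$
and write $\langle\cdot\rangle$ for averages over independent samples $\theta^1,\theta^2$ from it. Here $h_d$ is the usual small Gaussian perturbation, defined in Appendix A. It is independent of the data and satisfies $\mathbb E\sup(|h_d|+\|\nabla h_d\|)=o(d)$.

To a probability measure $\zeta$ on $[0,1]$ we associate
$$
\gamma(t)=\beta\zeta([0,t]),\qquad\chi(t)=\int_t^1\gamma(s)\,{\rm d}s,\qquad\tau=\max\operatorname{supp}\zeta .
$$
The function $\chi$ is concave and non-increasing. We abbreviate $\chi_0=\chi(0)$ and $\chi_\tau=\chi(\tau)=\beta(1-\tau)$. The Parisi equation and its diffusion are
$$
\partial_t\Phi_w+\tfrac12\big(\Phi_w''+\gamma(\Phi_w')^2\big)=0,\qquad\Phi_w(1,y)=-\ell(y,w),\tag{1}
$$
$$
{\rm d}Y_t=\gamma(t)\Phi_W'(t,Y_t)\,{\rm d}t+{\rm d}B_t,\qquad Y_0=0 .
$$
Call $f(y,w)$ a *test function* if it is measurable, continuous in $y$, and of polynomial growth.

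**Proposition 3.** *Fix $\alpha>1$, a regular loss and $\beta$. Every sequence of dimensions has a subsequence along which the following holds, for some $\zeta$ and some solution $\Phi$ of (1). The $y$-derivatives of $\Phi$ are polynomially bounded in $(y,w)$, and $\sup_t|Y_t|$ has all moments. Moreover:*

*(a) For every test function $f$ and $\theta\sim\mu_\beta$, we have $\frac1n\sum_if(y_i,w_i)\to\mathbb Ef(Y_1,W)$ in $L^2$.*

*(b) For continuous $\psi$ and test functions $f_1,f_2$,*
$$
\mathbb E\Big\langle\frac{\psi(\theta^1\cdot\theta^2)}n\sum_if_1(y_i^1,w_i)f_2(y_i^2,w_i)\Big\rangle\to\int\psi(t)\,\mathbb E\prod_{j=1,2}\mathbb E[f_j(Y_1,W)|\mathcal F_t]\;\zeta({\rm d}t).
$$

*(c) W.h.p. $\hat R(\theta)\le\min_{\mathcal E}\hat R+\varepsilon_\beta$, where $\varepsilon_\beta\to0$ as $\beta\to\infty$. In addition, $\mathbb EV(Y_1,W)^2$ is bounded uniformly in $\beta$.*

The proof is in Appendix A. The bounds in the statement make all stochastic integrals below true martingales.

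### 2.2 Two relations for the curvature

Set
$$u_t=\Phi_W'(t,Y_t),\qquad A_t=\Phi_W''(t,Y_t),\qquad m_t=Y_t+\chi(t)u_t.$$
Itô's formula gives
$$
{\rm d}u_t=A_t\,{\rm d}B_t,\qquad{\rm d}m_t=(1+\chi A_t)\,{\rm d}B_t,\qquad{\rm d}A_t=-\gamma A_t^2\,{\rm d}t+\Phi_W'''\,{\rm d}B_t.\tag{2}
$$
We define
$$
a_W(t)=\mathbb E[A_t|W],\qquad\bar a(t)=\mathbb EA_t,\qquad P(t)=\mathbb E[m_tu_t],\qquad\lambda=P(1)+\frac1{\alpha\beta}.
$$
The functions $a_W$ and $\bar a$ are non-increasing. The number $P(1)=-\mathbb E[Y_1\ell'(Y_1,W)]$ is the shift of the Hessian due to the spherical constraint.

**Lemma 4.** *For $s\in\{0,\tau\}$ we have $\chi(s)>0$ and*
$$
\lambda-\bar a(s)=\frac1{\alpha\chi(s)}.\tag{3}
$$

*Proof.* Let $r=\theta^1\cdot\theta^2$ and let $\psi$ be smooth. As a function of $\theta^1\in\mathcal E$, the tangent field $\psi(r)(\theta^2-r\theta^1)$ has divergence $\psi'(r)(1-r^2)-(d-2)r\psi(r)$. Integrating by parts against $\mu_\beta$ and dividing by $\beta n$ gives
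$$
\mathbb E\Big\langle\psi(r)\Big[-\frac1n\sum_i(y_i^2-ry_i^1)\ell'(y_i^1,w_i)-\frac r{\alpha\beta}\Big]\Big\rangle\to0 ,
$$
where superscripts index the two samples. By Proposition 3(b), $\int\psi(t)(P(t)-\lambda t)\,\zeta({\rm d}t)=0$. Hence $P(t)=\lambda t$ on $\operatorname{supp}\zeta$.

By (2), $P'=\bar a+\chi\,\mathbb EA_t^2$ and $\bar a'=-\gamma\,\mathbb EA_t^2$, so that $\gamma P'=-(\chi\bar a)'$. For $s\in\{0,\tau\}$ it follows that
$$
\chi(s)\bar a(s)=\int_s^1\gamma P'=\beta\int\big(P(1)-P(t\vee s)\big)\zeta({\rm d}t)=\lambda\chi(s)-\frac1\alpha .\qquad\square
$$

**Lemma 5.** *Let $a$ be absolutely continuous on $[s,1]$ with $a'\le-\gamma a^2$. Then $1+\chi(s)a(s)>0$ and*
$$
a(t)\le\frac{a(s)}{1+(\chi(s)-\chi(t))a(s)}\qquad(s\le t\le1).
$$
*This applies to $a(t)=\mathbb E[A_t|\mathcal F_s]$, and in particular to $a_W$.*

*Proof.* The right-hand side solves the equation with equality, so it dominates $a$ as long as it is finite. If $1+\chi(s)a(s)\le0$, it tends to $-\infty$ by time $1$, which is impossible. The last claim follows from (2) and Jensen's inequality. $\square$

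### 2.3 A quenched BBP criterion

Start from any sequence of dimensions. By a diagonal argument, extract a subsequence along which Proposition 3 holds for every $\beta\in\mathbb N$.

By Proposition 3(c) and (R3), the quantities $\lambda$ and $\bar a(1)$ are bounded uniformly in $\beta$. By (3), $1/(\alpha\chi_\tau)\le\lambda-\bar a(1)$, so $\chi_\tau$ is bounded away from zero. We can therefore retain a sequence $\beta\to\infty$ along which
$$
\lambda\to\lambda_\infty,\qquad\chi_\tau\to\chi_\infty\in(0,\infty],\qquad(\ell''(Y_1,W),W)\to(F,W)\ \text{ in law},
$$
and along which the inequality
$$
\mathbb E[W^2a_W(\tau)]>\lambda\tag{4}
$$
either always holds or always fails.

We call the limit *unstable* if $\chi_\infty<\infty$ and (4) holds, and *stable* otherwise. Inequality (4) is the quenched counterpart of the BBP condition of [12, 1].

**Proposition 6.** *Let $\alpha>1$ and let $\ell$ be regular. If the limit is stable, then for every $\varepsilon>0$, alternative (i) of Theorem 1 holds w.h.p. along the subsequence.*

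The proof is in Appendix B.

## 3 An unstable equator lies below the signal

**Proposition 7.** *There is an absolute constant $\delta>0$ such that, if $1<\alpha\le1.18$, $\ell$ is regular and the limit is unstable, then alternative (ii) of Theorem 1 holds w.h.p. along the subsequence.*

Every sequence of dimensions has a subsequence to which Proposition 6 or Proposition 7 applies. Together they therefore prove Theorem 1.

The mechanism is easiest to see when $\chi_0=\chi_\tau$. At low temperature, the labels on the equator are then obtained by moving Gaussian variables by a mean square distance $1/\alpha$, in the way that lowers the loss the most. Moving the same variables to the true labels $\pm W$ costs only $2-4/\pi$, which is less than $1/\alpha$. So the equator has lower risk than the signal.

Replica symmetry breaking, which makes $\chi_0$ larger than $\chi_\tau$, weakens this comparison. We first show that instability leaves little room for it.

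### 3.1 Instability limits replica symmetry breaking

Define
$$
\rho=\chi_0a_W(0),\qquad k=1-\frac{\chi_\tau}{\chi_0},\qquad\Gamma=\frac k{1-k},\qquad\Lambda=(1-k)\,\mathbb E\frac{\rho^2}{1+k\rho}.
$$
Lemma 5 gives $\rho>-1$ and $\chi_0a_W(\tau)\le\rho/(1+k\rho)$. Lemma 4 gives $\chi_0\lambda=\mathbb E\rho+1/\alpha$. Hence (4) implies
$$
\mathbb E\Big[\frac{W^2\rho}{1+k\rho}-\rho\Big]\ge\frac1\alpha>0.847 .\tag{5}
$$

**Lemma 8.** *Inequality (5) implies $\Gamma\le7/13$ and $\Lambda+0.273\ge1.7\,\Gamma$.*

*Proof.* **Large $\Gamma$ –** The left side of (5) is non-increasing in $k$. Take $k=0.35$, which corresponds to $\Gamma=7/13$, and put $b=0.65$. With $D=1+k\rho\ge b$, the integrand equals $(W^2+1-W^2/D-D)/k$. Its maximum over $D\ge b$ is $(W-1)^2/k$ if $W\ge b$, and $1-W^2/b$ otherwise. The expectation of this maximum is
$$
\frac{2\,\mathbb P(W>b)-2\varphi_1(b)}k-\frac kb\,\mathbb P(W\le b)<0.841,
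$$
since $\mathbb P(W>0.65)\simeq0.51569$ and $\varphi_1(0.65)\simeq0.32297$. So (5) forces $k<0.35$.

**Small $\Gamma$ –** Let $z=\rho/(1+k\rho)$. The left side of (5) equals $\mathbb E[(W^2-1)z]-\Gamma\Lambda$. We have $\mathbb E(W^2-1)^2=2$ and $\mathbb Ez^2\le(1+\Gamma)^2\Lambda$. By the Cauchy–Schwarz inequality,
$$
0.847\le(1+\Gamma)\sqrt{2\Lambda}-\Gamma\Lambda .
$$
On $\{\Gamma\le0.3,\ \Lambda\le0.24\}$ the right side is increasing in both variables, hence less than $0.83$. So $\Gamma\le0.3$ implies $\Lambda>0.24\ge1.7\,\Gamma-0.273$.

**Intermediate $\Gamma$ –** Again with $D=1+k\rho$,
$$
k\Big[\frac{W^2\rho-k\rho^2}{1+k\rho}-\rho\Big]=W^2+3-2D-\frac{W^2+1}D\le W^2+3-2\sqrt{2(1+W^2)} .
$$
In terms of modified Bessel functions,
$$\mathbb E\sqrt{1+W^2}=\frac{e^{1/4}}{2\sqrt{2\pi}}\big(K_0(\tfrac14)+K_1(\tfrac14)\big)\simeq1.35453,$$
so the upper bound has mean less than $0.169$. Then (5) gives $0.847-\Gamma\Lambda\le0.169/k$, that is,
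$$
\Gamma\Lambda\ge0.678-\frac{0.169}\Gamma .
$$
This lower bound is concave in $\Gamma$. It exceeds the convex function $1.7\,\Gamma^2-0.273\,\Gamma$ at $\Gamma=0.3$ (where $0.114>0.072$) and at $\Gamma=7/13$ (where $0.364>0.346$). It therefore exceeds it on the whole interval between them. $\square$

### 3.2 Comparing the two risks

For an adapted control $v$ with all moments, apply Itô's formula to $\Phi_W(t,B_t+\int_0^t\gamma v)$. The drift is $\gamma(v\Phi'-\frac12\Phi'^2)\le\frac12\gamma v^2$, with equality for $v=u$. Consequently
$$
\mathbb E\ell(Y_1,W)+\frac{\mathcal G}2\le\mathbb E\,\ell\Big(B_1+\int_0^1\gamma v,\;W\Big)+\frac12\int_0^1\gamma\,\mathbb Ev_t^2\,{\rm d}t,\tag{6}
$$
where $\mathcal G:=\int_0^1\gamma\,\mathbb Eu_t^2\,{\rm d}t$.

For $s\in[0,1]$ put $\xi(s)=\chi_0/\chi(\tau s)-1$. This function is non-negative and convex, with $\xi(0)=0$ and $\xi(1)=\Gamma$. Hence $0\le\xi(s)\le\Gamma s$.

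**The effort spent on the equator –** By (2),
$$P(1)=\mathbb E[Y_1u_1]=\int_0^1\bar a+\mathcal G.$$
By (3) and monotonicity, $\int_\tau^1(\lambda-\bar a)\ge(1-\tau)/(\alpha\chi_\tau)=1/(\alpha\beta)$. Therefore $\mathcal G\ge\int_0^\tau(\lambda-\bar a)$.

For $t\le\tau$ let $x=1-\chi(t)/\chi_0\in[0,k]$. Lemmas 4 and 5 give
$$
\chi_0(\lambda-\bar a(t))\ge\frac1\alpha+\mathbb E\frac{x\rho^2}{1+x\rho}\ge\frac1\alpha+\frac x{1-x}\Lambda .
$$
The last step holds because $(1-x)/(1+x\rho)$ decreases in $x$ when $\rho>-1$. Integrating over $t$,
$$
\chi_0\mathcal G\ge\tau\Big(\frac1\alpha+\Lambda\int_0^1\xi\Big).\tag{7}
$$

**The effort needed to reach the true labels –** Let $Z=W\operatorname{sign}(B_\tau)$. This is a standard Gaussian variable with $|Z|=W$. We have
$$\sqrt\tau Z=\int_0^\tau\sigma_t\,{\rm d}B_t,\qquad\sigma_t=2\sqrt\tau\,W\varphi_{\tau-t}(B_t).$$
Gaussian integration gives $\mathbb E\sigma_{\tau s}=2/\pi$ and $\mathbb E\sigma_{\tau s}^2=2/(\pi\sqrt{1-s^2})$. Thus
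$$
c(s):=\mathbb E(\sigma_{\tau s}-1)^2=\frac2{\pi\sqrt{1-s^2}}-\frac4\pi+1,\qquad\int_0^1c=2-\frac4\pi .
$$
Consider the control $v^0_t=\int_0^{t\wedge\tau}(\sigma_s-1)\chi(s)^{-1}{\rm d}B_s$. By Fubini's theorem, $\int_0^1\gamma v^0=\sqrt\tau Z-B_\tau$, and
$$
\mathcal C:=\int_0^1\gamma\,\mathbb E(v_t^0)^2\,{\rm d}t=\frac\tau{\chi_0}\int_0^1c\,(1+\xi).\tag{8}
$$

Let $\kappa=\Lambda+4/\pi-1$, so that $\kappa\ge1.7\,\Gamma$ by Lemma 8. The substitution $r=\sqrt{1-s^2}$ gives
$$
\int_0^1(c-\Lambda)\xi\le\Gamma\int_0^1s\,(c(s)-\Lambda)_+\,{\rm d}s=\Gamma\int_0^1\Big(\frac2\pi-\kappa r\Big)_+{\rm d}r\le\frac{2\Gamma}{\pi^2\kappa}<0.1193 .
$$
Since $1/\alpha>0.8474$ and $2-4/\pi<0.7268$, equations (7) and (8) yield
$$
\chi_0(\mathcal G-\mathcal C)\ge10^{-3}\tau,\qquad\chi_0\mathcal C\le2\tau.\tag{9}
$$

### 3.3 Proof of Proposition 7

Set $\eta=10^{-4}$ and $M=2/(\eta\chi_0)$. By Lemma 8, $\chi_\tau\le\chi_0\le2\chi_\tau$. Since $0<\chi_\infty<\infty$, both $\chi_0$ and $M$ stay bounded away from $0$ and $\infty$ as $\beta\to\infty$. Also $\tau=1-\chi_\tau/\beta\to1$.

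To cover a whole neighbourhood of the signal, define
$$
\ell^\flat(z)=\min_{\Delta\in\mathbb R}\big[\ell(z+\Delta,|z|)+M\Delta^2\big].
$$
Let $\Delta(z)$ be a measurable minimizer. It satisfies $M\Delta(z)^2\le\ell(z,|z|)$.

Apply (6) with $v_t=v_t^0+\mathbf 1_{t\ge\tau}\Delta(Z)/\chi_\tau$. The controlled process ends at $\sqrt\tau Z+\Delta(Z)+B_1-B_\tau$, and
$$
\frac12\int_0^1\gamma\,\mathbb Ev_t^2\,{\rm d}t\le\frac{1+\eta}2\mathcal C+\frac{1+\eta^{-1}}{2\chi_\tau}\mathbb E\Delta(Z)^2\le\frac{1+\eta}2\mathcal C+M\,\mathbb E\Delta(Z)^2 .
$$
By (R1) and $\tau\to1$, replacing the endpoint by $Z+\Delta(Z)$ changes the expected loss by $o(1)$ as $\beta\to\infty$. Using (9), we can thus fix a large retained $\beta$ such that
$$
\mathbb E\ell^\flat(Z)\ge\mathbb E\ell(Y_1,W)+\frac{3\cdot10^{-4}}{\chi_0}.\tag{10}
$$

Now let $d\to\infty$. Proposition 3(a) gives $\min_{\mathcal E}\hat R\le\mathbb E\ell(Y_1,W)+o_{\mathbb P}(1)$. On the other hand, uniformly over $\|\theta\mp\theta^\star\|\le\delta$,
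$$
\hat R(\theta)\ge\frac1n\sum_i\ell^\flat(\pm y_i^\star)-\frac Mn\|X(\theta\mp\theta^\star)\|^2\ge\mathbb E\ell^\flat(Z)-4M\delta^2-o_{\mathbb P}(1).
$$
For $\delta=5\cdot10^{-5}$ we have $4M\delta^2=2\cdot10^{-4}/\chi_0$, so (10) gives (ii). This proves Proposition 7, and with it Theorem 1. $\square$

## 4 Conclusion

In real phase retrieval, optimizing over regular losses cannot bring the trivialization threshold down to the threshold of message passing. For $\alpha\le1.18$, a BBP instability of the lowest uninformative minima limits replica symmetry breaking. These minima then overfit so efficiently that they lie below the signal.

**Limitations –**

- The points in (i) are second-order stationary up to errors that vanish with the dimension. We do not prove that they are exact local minima, nor that gradient descent from a random start reaches them.
- The constants $1.18$ and $\delta$ are not optimized. For a specific loss the true threshold can be much larger, as predicted in [1].
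- The theorem concerns one parameter vector on the unit sphere and a fixed loss. It does not cover overparametrized models or losses that change during training.

## Appendix A. The cavity argument: proof of Proposition 3

We take
$$h_d(\theta)=d^{3/8}\sum_{j\ge1}2^{-j}c_j\,g^{(j)}\cdot\theta^{\otimes j},$$
with independent standard Gaussian tensors $g^{(j)}$ and coefficients $c_j\in[1,2]$. Standard bounds on Gaussian tensors give $\mathbb E\sup(|h_d|+\|\nabla h_d\|)=O(d^{7/8})$.

### A.1 Results from spin glass theory

We use three known facts.

**(F1)** [17, Ch. 3] Suppose the log-partition function has $L^1$ fluctuations $o(d^{3/4})$, uniformly over $c_j\in[0,3]$. Then there are deterministic $c_j=c_j(d)\in[1,2]$ such that every limit in law of the overlap array satisfies the Ghirlanda–Guerra identities. The proof applies to any configuration space with constant self-overlap.

**(F2)** [18; 17, Ch. 2] For such a limit, the law $\zeta$ of one overlap is supported on $[0,1]$. The array is the limit in law of the overlap arrays of Ruelle cascades with finitely supported overlap laws $\zeta_j\to\zeta$.

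**(F3)** [19; 17, Ch. 2 and 4; 22] On a cascade, let $U$ be a centred Gaussian field of variance one whose covariance is the overlap $r$, and tilt the cascade by $e^{-\beta\ell(U,w)}$. The overlap of two samples keeps its law. Given that it equals $t$, their fields are distributed as the endpoints of two copies of $Y$ that share their noise up to time $t$ and have independent noises afterwards. Tilting by two independent fields produces two conditionally independent such pairs. Moreover
$$\beta\Phi_w(t,y)=\mathbb E\log\langle e^{-\beta\ell(y+U_{>t},w)}\rangle,$$
and $Y_t$ has the tilted law of $U_{\le t}$. Here $U=U_{\le t}+U_{>t}$ is the decomposition into independent fields with covariances $r\wedge t$ and $(r-t)_+$.

Because $\ell$ may be unbounded, we also need a moment estimate. Consider any random probability measure, tilted by $e^{-\beta L}$ with $L\ge0$. Let $U'$ be a centred Gaussian field of variance at most one, independent of the untilted measure. Jensen's inequality gives
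$$
\log\langle e^{U'^2/4}\rangle_{\rm tilted}\le\log\langle e^{U'^2/4}\rangle+\beta\langle L\rangle.\tag{11}
$$
Take $L=\ell(y+U,w)$, or a sum of two such terms. Then all tilted moments of $U'$ are bounded in expectation by polynomials in $(y,w)$, uniformly over the measure.

### A.2 Proof of (a) and (b)

Removing sample $i$ changes the log-partition function by at most $\beta\langle\ell(y_i,w_i)\rangle_{-i}$, where $\langle\cdot\rangle_{-i}$ is the Gibbs average without that sample. This quantity has a bounded second moment. By the Efron–Stein and Gaussian Poincaré inequalities, the log-partition function has variance $O(d)$.

We may therefore apply (F1) to the Gibbs measure without samples $1$ and $2$, and extract a subsequence along which its overlap array converges. This defines $\zeta$.

Given $(w_1,w_2)$, the fields $x_1\cdot\theta$ and $x_2\cdot\theta$ on $\mathcal E$ are independent Gaussian fields with covariance $\theta\cdot\theta'$. The measure $\mu_\beta$ is the tilt by $\exp\{-\beta\sum_{i\le2}\ell(x_i\cdot\theta,w_i)\}$.

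Expected tilted averages of bounded continuous functions of the fields and overlaps depend continuously on the law of the overlap array. Indeed, the normalization lies in $(0,1]$ and is tight away from $0$ by Jensen's inequality, so its inverse can be approximated by polynomials. By (11), this continuity extends to functions of polynomial growth. By (F2), the limits as $d\to\infty$ are thus the limits of the cascade expressions in (F3).

It remains to pass to the limit in those expressions. For $\zeta_j$, every $y$-derivative of $\Phi_w$ is the expectation of a polynomial in tilted averages of derivatives of $\ell$. By (11) and (R1), these are polynomially bounded uniformly in $j$, and equation (1) then controls the time derivatives. Estimate (11) also bounds the moments of each $Y_t$. Through the stochastic differential equation, it bounds those of $\sup_t|Y_t|$.

The formula for $\Phi_w$ in (F3) converges as $j\to\infty$, by the same continuity argument. By the uniform bounds, it converges locally uniformly with all $y$-derivatives, and the limit solves (1) for $\zeta$. The diffusions then converge as well, together with their moments.

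We integrate over $(w_1,w_2)$ by dominated convergence. Exchangeability of the samples gives (b). It also shows that the first two moments of $\frac1n\sum_if(y_i,w_i)$ converge to $\mathbb Ef(Y_1,W)$ and its square, which gives (a).

### A.3 Proof of (c)

Chebyshev's association inequality gives $\langle\ell(y_i,w_i)^2\rangle\le\langle\ell(y_i,w_i)^2\rangle_{-i}$. The expectation of the right side does not depend on $\beta$. Together with $\sum_iy_i^2\le\|X\|^2$, this bounds $\mathbb EV(Y_1,W)^2$ uniformly in $\beta$.

By (R3), $(1+|y|)|\partial_yV|\le CV$. Grönwall's lemma then gives, for $b\in[\frac12,1]$,
$$
|\ell(by+s,w)-\ell(y,w)|\le V(y,w)\big(e^{C(|s|+1-b)}-1\big).
$$
Let $\theta_0$ minimize $\hat R$ on $\mathcal E$. W.h.p. $\frac1n\sum_iV(x_i\cdot\theta_0,w_i)\le C$ and $\max_i\|x_i\|^2\le2d$.

For $\theta$ uniform in the cap of $\mathcal E$ of small radius $r$ around $\theta_0$, the contribution to $x_i\cdot\theta$ of the component orthogonal to $\theta_0$ is sub-Gaussian at scale $Cr$. So the mean of $\hat R$ over the cap is at most $\hat R(\theta_0)+Cr$. By Jensen's inequality, the partition function relative to the uniform probability measure is at least
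$$(r/C)^d\exp\{-\beta n(\hat R(\theta_0)+Cr)-o(d)\}.$$
Taking $r$ of order $1/\beta$ proves (c), with $\varepsilon_\beta=C(1+\log\beta)/\beta$. $\square$

## Appendix B. The BBP condition: proof of Proposition 6

### B.1 The zero-temperature limit

For $\omega\in\{1,W^2\}$ define
$$\mathcal B_\omega(\nu)=\lambda_\infty+\mathbb E\Big[\frac{\omega F}{1+\nu F}\Big].$$

**Lemma 9.** *In the stable case, for every $0<\nu<\chi_\infty$, the variable $1+\nu F$ is bounded below by a positive constant, and*
$$\mathcal B_1(\nu)\ge\frac1{\alpha\chi_\infty},\qquad\mathcal B_{W^2}(\nu)\ge0 .$$

*Proof.* For large $\beta$, the time $s=1-\nu/\beta$ exceeds $\tau$. Hence $\chi(s)=\nu$ and $\gamma=\beta$ on $[s,1]$. By (2) and $\bar a(s)\le\lambda$,
$$
\mathbb E(Y_1-m_s)^2\le\frac{2\nu}\beta+\frac{2\nu^2}\beta\big(\bar a(s)-\bar a(1)\big)\to0 .
$$
So $A_1=-\ell''(Y_1,W)$ is close in probability to an $\mathcal F_s$-measurable variable. Since $A_1$ is bounded in $L^2$, the variable $\bar A=\mathbb E[A_1|\mathcal F_s]$ satisfies $\mathbb E|\bar A-A_1|\to0$. Thus $(\bar A,W)\to(-F,W)$ in law.

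Lemma 5 gives $1-\nu\bar A>0$ and $\bar A/(1-\nu\bar A)\le A_s$. The first inequality yields $1+\nu F\ge0$. Applying it with a larger $\nu$ gives the positive lower bound.

The function $A/(1-\nu A)$ is bounded below by $-1/\nu$ on $\{A<1/\nu\}$. So the second inequality, Fatou's lemma and the monotonicity of $a_W$ give
$$
\mathcal B_\omega(\nu)\ge\limsup_{\beta\to\infty}\big(\lambda-\mathbb E[\omega\,a_W(\tau)]\big).
$$
For $\omega=1$ we conclude by (3). For $\omega=W^2$ we conclude directly if (4) fails.

The remaining case is $\chi_\infty=\infty$. Then $F\ge0$, and letting $\nu\to\infty$ in $\mathcal B_1(\nu)\ge0$ gives $\lambda_\infty\ge0$. So $\mathcal B_{W^2}\ge0$ again. $\square$

### B.2 The candidate point

Let $\beta=\beta_d\to\infty$ slowly along the retained sequence, and sample $\tilde\theta\sim\mu_{\beta_d}$. By Proposition 3 and a diagonal argument, there is a sequence $\epsilon_d\to0$ such that $\hat R(\tilde\theta)\le\min_{\mathcal E}\hat R+\epsilon_d^4$ w.h.p. Writing $F_i=\ell''(y_i,w_i)$, the point $\tilde\theta$ also has the following properties, in probability:

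- the empirical law of $(F_i,w_i)$ converges to the law of $(F,W)$;
- $\lambda_d:=-\frac1n\sum_iy_i\ell'(y_i,w_i)$ converges to $\lambda_\infty$;
- the values $V(y_i,w_i)$ are uniformly integrable under the empirical measure.

Let $\theta$ minimize $\hat R+\epsilon_d^2\|\cdot-\tilde\theta\|^2$ on $\mathcal E$. Then $\|\theta-\tilde\theta\|\le\epsilon_d$ and $\hat R(\theta)\le\hat R(\tilde\theta)$. Along $\mathcal E$, the gradient of $\hat R$ at $\theta$ has norm at most $2\epsilon_d^2$, and its Hessian $H$ satisfies $H\succeq-2\epsilon_d^2$.

The labels of $\theta$ and $\tilde\theta$ differ by $o(1)$ in empirical $L^2$. By (R1), the values of $\ell$, $y\ell'$ and $\ell''$ differ by $o(1)$ in empirical measure. Since $\ell\ge0$ and $\hat R(\theta)\le\hat R(\tilde\theta)$, Scheffé's argument shows that the losses differ by $o(1)$ in empirical $L^1$. So $\theta$ inherits the three properties above.

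From now on $y_i$, $F_i$ and $\lambda_d$ refer to $\theta$. By (R3) and Hölder's inequality, $w_i|\ell'(y_i,w_i)|$ and $w_i^2|F_i|$ are uniformly integrable.

The construction does not use the signs $e_i=\operatorname{sign}y_i^\star$, which remain independent and uniform. The derivative of $\hat R$ along $\theta^\star$ is $\frac1n\sum_ie_iw_i\ell'(y_i,w_i)$, and its conditional variance tends to zero. Hence $\operatorname{grad}\hat R(\theta)\to0$.

### B.3 A uniform resolvent estimate

Let $G$ be the restriction of $X$ to $\{\theta,\theta^\star\}^\perp$ and let $\mathsf F=\operatorname{diag}(F_i)$, so that $H=G^{\sf T}\mathsf FG/n+\lambda_d$. For $\eta>0$ put
$$
\nu_\eta=\frac1n\operatorname{Tr}(H+\eta)^{-1},\qquad K=\frac1nG(H+\eta)^{-1}G^{\sf T}.
$$

**Lemma 10.** *In probability, uniformly for $\eta$ in compact subsets of $(0,\infty)$,*
$$\frac1n\sum_i\min\big\{1,\,|K_{ii}(1+\nu_\eta F_i)-\nu_\eta|\big\}\to0 .$$

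*Proof.* The weights $F_i$ depend on the data, so we prove a bound that is uniform over the weights.

Let $G_0$, with rows $g_i$, be the restriction of $X$ to $\{\theta^\star\}^\perp$. For a deterministic diagonal $D$ with $\|D\|\le L$, and for $\operatorname{Im}z=\upsilon>0$, set
$$Q=\Big(\frac{G_0^{\sf T}DG_0}n-z\Big)^{-1},\qquad\nu=\frac{\operatorname{Tr}Q}n,\qquad J=\frac1n\sum_i\Big|\frac{g_i^{\sf T}Qg_i}n(1+\nu D_i)-\nu\Big| .$$
Let $Q_{-i}$ be the resolvent without row $i$, and let $\nu_i=g_i^{\sf T}Q_{-i}g_i/n$. The Sherman–Morrison formula gives $(g_i^{\sf T}Qg_i/n)(1+\nu_iD_i)=\nu_i$. Also $\nu_i-\nu=O(n^{-1/2})$ in $L^2$. So $\mathbb EJ\to0$ uniformly in $D$ and $\operatorname{Re}z$.

On $\{\|G_0\|^2\le4n\}$, the function $J$ is $(C/n)$-Lipschitz in $G_0$ for the Frobenius norm. It is also $C$-Lipschitz in $(D,z)$, with the operator norm on $D$. Here $C=C(L,\upsilon)$. By Gaussian concentration, a Lipschitz extension of $J$ deviates from its mean by a fixed amount with probability at most $e^{-cn^2}$. A union bound over a net of size $e^{O(n)}$ shows that $\sup J\to0$, the supremum being over $\|D\|\le L$ and bounded $\operatorname{Re}z$.

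Now take $D_i=\min(F_i,L)$ and $z=-\lambda_d-\eta+{\rm i}\upsilon$. Undoing the truncation, and passing from $G_0$ to $G$, changes $Q$ and $G_0QG_0^{\sf T}/n$ by matrices of norm $O(1/\upsilon)$ and rank $O(1+n/L)$. Their diagonal entries thus change by $O(1/(\upsilon L))+o(1)$ on average.

Finally, since $H+\eta\succeq\eta/2$, removing the imaginary part of $z$ changes the resolvent by $O(\upsilon/\eta^2)$ in norm. The $F_i$ are tight, so we conclude by letting $d\to\infty$, then $L\to\infty$, then $\upsilon\to0$. $\square$

We also need a uniform bound on $K$. By (R2), $G^{\sf T}|\mathsf F|G/n\preceq H+C\preceq C_\eta(H+\eta)$. Therefore
$$
\big\||\mathsf F|^{1/2}K|\mathsf F|^{1/2}\big\|\le C_\eta.\tag{12}
$$
In particular $|F_i|K_{ii}\le C_\eta$, which justifies the limits of empirical averages below.

### B.4 Absence of an outlier

Fix $\eta>0$, and choose $\nu<\chi_\infty$ such that $1/(\alpha\nu)<1/(\alpha\chi_\infty)+\eta$. We claim that $\nu_\eta\le\nu$ w.h.p.

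Otherwise, by continuity, there is a bounded $\eta'\ge\eta$ with $\nu_{\eta'}=\nu$. With $K$ evaluated at $\eta'$, the trace of $(H+\eta')(H+\eta')^{-1}$ gives
$$
\frac{d-2}n=\frac1n\sum_iF_iK_{ii}+(\lambda_d+\eta')\nu=\nu\big(\mathcal B_1(\nu)+\eta'\big)+o(1),
$$
where the second equality uses Lemma 10 and (12). This contradicts Lemma 9 and the choice of $\nu$.

The tangent space of $\mathcal S^{d-1}$ at $\theta$ is $\mathbb R\theta^\star\oplus\{\theta,\theta^\star\}^\perp$. The Schur complement of the block $H+\eta$ in $\operatorname{Hess}\hat R(\theta)+\eta$ is
$$
S=\lambda_d+\eta+\frac1n\sum_iw_i^2F_i-\frac1n\sum_{i,j}e_ie_jw_iw_jF_iF_jK_{ij}.
$$
The terms with $i\ne j$ have mean zero over the signs. By (12), their sum has variance at most
$$\frac{2C_\eta^2}{n^2}\max_i\big(w_i^2|F_i|\big)\sum_iw_i^2|F_i|,$$
which tends to zero by uniform integrability. Lemma 10 evaluates the diagonal terms, and Lemma 9 then gives
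$$
S=\eta+\mathcal B_{W^2}(\nu_\eta)+o(1)\ge\eta+o(1).
$$
Since $H+\eta\succ0$, it follows that $\operatorname{Hess}\hat R(\theta)\succeq-\eta$ w.h.p. Taking $\eta=\varepsilon$, the point $\theta$ satisfies (i). $\square$
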